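# How many measurements does SeMPIHT need to be stable? Lower bounds and a sharp breakdown threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SeMPIHT algorithm of Goulart and Favier recovers an $N\times\cdots\times N$ tensor of order $P$ and multilinear rank $(R,\ldots,R)$ from $\mathcal O(RN^{P-1})$ Gaussian measurements, with an error proportional to the norm of an arbitrary noise vector. This sampling bound has been regarded as loose. We show that, for a guarantee of this kind with unit step size, contraction factor at most $1/8$ and $2\le R\le N/4$, no measurement operator improves it by more than a factor of order $\log^2R$. More precisely, a noise constant $C$ forces $M\ge RN^{P-1}/(288\,C^4(1+\ln R)^2)$ measurements. The bound extends to unequal dimensions, and we construct operators attaining its exponent 4 when the rank and the first dimension are fixed. For Gaussian operators with fixed $R$ and $N^{P/2}\ll M\ll N^{P-1}$, the best noise constant has order $(RN^{P-1}/M)^{1/2}$. In this regime we also find the exact breakdown point for tensors whose first unfolding has $R$ equal singular values. With unit or normalized steps, the relative error becomes $o(1)$ for all noise of relative size below $(M/(8RN^{P-1}))^{1/2}$. Above that level, a suitable noise vector keeps the zero-initialized iterates near zero forever, even under gradual rank increase.

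**Key words.** low-rank tensor recovery, iterative hard thresholding, sequentially optimal modal projections, stability, lower bounds

**AMS subject classifications.** 15A69, 60B20, 90C59

## 1. Introduction

We study the recovery of a tensor $X^\star\in\mathbb R^{N_1\times\cdots\times N_P}$, with $P\ge3$, from
$$y=\mathcal AX^\star+e\in\mathbb R^M,$$
where $\mathcal A$ is a linear measurement operator (MO) and $e$ is an arbitrary error vector. The tensor belongs to the set $\mathcal L_R$ of tensors whose modal unfoldings all have rank at most $R$, where $R\le\min_pN_p$. Put
$$n=N_2\cdots N_P,\qquad D=Rn,\qquad \Psi=R^P+R\sum_pN_p .$$
A Tucker model for $X^\star$ has $\Psi$ parameters. The usually much larger number $D$ is the cost of exploiting the low rank of the first mode alone.

Tensors are identified with their $N_1\times n$ mode-1 unfoldings. We write $\|\cdot\|$ for Euclidean and Frobenius norms, $\|\cdot\|_{\rm op}$ for the spectral norm, and $\mathcal A^\dagger$ for the adjoint. Projectors are orthogonal. A *Gaussian MO* has independent $\mathcal N(0,1/M)$ entries. The *restricted isometry constant* (RIC) of $\mathcal A$ on a set is the supremum of $|\|\mathcal AZ\|^2-1|$ over the unit elements $Z$ of that set.

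### 1.1. Overview of the state of the art

Goulart and Favier [6] introduced SeMPIHT, an iterative hard thresholding (IHT) scheme built on the sequential truncation of [14]. They proved an error bound valid for all tensors and all noise vectors, which needs $M$ of order $D$. Comparable sampling requirements appear in [2, 16]. Their noiseless experiments succeeded with far fewer measurements, and they asked for guarantees based on RICs that exploit all the modes.

Such RICs are small for Gaussian MOs as soon as $M\gg\Psi$ [12, Th. 2]. However, the accompanying error bound for the tensor IHT (TIHT) algorithm [12, Th. 1] needs an additional hypothesis on the iterates.

Later methods combine spectral initialization with local refinement [7, 10]. In the cubic format they use about $N^{P/2}$ Gaussian measurements, up to factors depending on rank and conditioning. These guarantees concern a fixed tensor and noise independent of the MO. The gain comes from the fact that the isotropic part of a noise Gram matrix does not move singular vectors; see, e.g., [8].

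As for lower bounds, Mu et al. [11] showed that minimizing a sum of nuclear norms takes order $RN^{P-1}$ Gaussian measurements. Luo and Zhang [10] gave low-degree evidence that efficient algorithms need about $N^{P/2}$. Fahrbach and Ghadiri [5] showed that the approximation ratio of a single sequential truncation is tight. The work closest to ours in spirit is that of d'Orsi et al. [4], who showed that small perturbations correlated with the noise defeat spectral methods for sparse principal component analysis. We know of no earlier sampling lower bound for tensor IHT that applies to every MO and exceeds the parameter count.

### 1.2. Contributions and paper organization

We show that the sampling bound of [6] is essentially the price of stability against arbitrary noise. Section 2 recalls the algorithm and its guarantee.

Section 3 treats arbitrary MOs. For unit steps, contraction factor at most $1/8$ and $2\le R\le N_1/4$, the noise constant is at least of order $(D/M)^{1/4}$, up to a logarithm of $R$. This order is attained when $R$ and $N_1$ are fixed.

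Section 4 treats Gaussian MOs. When $\sqrt{\Psi D}\ll M\ll D$ and $N_1\ge2R$, their noise constant has order $(D/M)^{1/2}$, and the loss persists through all iterations. If also $R\ll N_2$, we find the exact breakdown level for tensors with a flat mode-1 spectrum.

Section 5 lists what remains open. The main proofs are in the appendices.

## 2. The SeMPIHT algorithm and its performance bound

The SeMP operator is $\mathcal S(V)=\Pi_P\cdots\Pi_1V$. Here $\Pi_p$ acts on mode $p$ and projects onto a dominant $R$-dimensional left singular subspace of the mode-$p$ unfolding of $\Pi_{p-1}\cdots\Pi_1V$. Ties may be broken arbitrarily. Other orderings of the projections are covered by renumbering the modes. SeMPIHT computes
$$X_k=\mathcal S\big(X_{k-1}+\mu_k\mathcal A^\dagger(y-\mathcal AX_{k-1})\big).\tag{1}$$

The step sizes analyzed in [6] are the *unit step* $\mu_k=1$ and the *normalized step*, which has the form $\|Z_k\|^2/\|\mathcal AZ_k\|^2$ with $Z_k\in\mathcal L_R$. Under *gradual rank increase* (GRI), the ranks of the projectors start low and are raised to $R$ during the run.

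**Theorem 1** ([6, Th. 5], for exactly low-rank tensors). *Suppose that $\mathcal A$ has RIC $\bar\delta<2^{-P}$ on the tensors of mode-1 rank at most $3R$. Then, for all $X^\star,X_0\in\mathcal L_R$, all $e$ and all $k$, the unit-step iterates satisfy*
$$\|X^\star-X_k\|\le\xi^k\|X^\star-X_0\|+C\|e\|,\tag{2}$$
*with $\xi=2^P\bar\delta$ and $C=2^P\sqrt{1+\bar\delta}/(1-\xi)$.*

For fixed $P$, a Gaussian MO achieves any prescribed $\xi\in(0,1)$ in this theorem with $M=\mathcal O(D+RN_1)$. To ask whether another argument or another MO could do better, we isolate the conclusion.

**Definition 2.** *An MO is $(\xi,C)$-stable if (2) holds at $k=1$, with unit step, for all $X^\star,X_0\in\mathcal L_R$ and all $e\in\mathbb R^M$.*

Every bound of the form (2) implies stability. Conversely, stability with $\xi<1$ gives (2) for all $k$, with $C/(1-\xi)$ in place of $C$.

## 3. Sampling bounds for arbitrary operators

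Our main result makes no assumption of randomness or restricted isometry.

**Theorem 3.** *Let $2\le R\le N_1/4$ and $\xi\le1/8$. Every $(\xi,C)$-stable MO satisfies*
$$M\ \ge\ \frac{R\,N_2\cdots N_P}{288\,C^4\,(1+\ln R)^2}.$$

*Proof.* See Appendix A. ∎

Thus, in the cubic format with fixed $R\ge2$, the number of measurements needed for (2) with $\xi=1/8$ and a bounded $C$ is $\Theta(N^{P-1})$. An MO with only $\mathcal O(\Psi)$ rows has $C=\Omega(N^{(P-2)/4})$.

The proof sets two requirements against each other. Stability against noise forces the rows of $\mathcal A^\dagger e$ to have nearly equal energies, for every $e$. Contraction forces $\mathcal A^\dagger\mathcal A$ to keep extra energy in the row where its input lies. Both can hold only if $M$ is large.

The power of $C$ cannot be lowered.

**Theorem 4.** *Fix $P$, $R$ and $N_1$. There is a constant $c$, depending only on them, such that whenever*
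$$c\,(N_2+N_3\cdots N_P)\le M\le n/c,$$
*some MO with $M$ rows is $\big(1/8,\ c\,(n/M)^{1/4}\big)$-stable.*

*Proof.* See Appendix B. ∎

For $N_1\times L\times L$ tensors with fixed $N_1$ and $2\le R\le N_1/4$, the best noise constant at $\xi=1/8$ is therefore $\Theta((L^2/M)^{1/4})$ over the whole range $2cL\le M\le L^2/c$. The lower end of this range is proportional to the number of parameters.

## 4. Gaussian operators

### 4.1. The noise constant

**Theorem 5.** *There is $c=c(P)$ such that, if $M\ge c(\Psi+\sqrt{\Psi D})$, a Gaussian MO is $\big(1/8,\ c(1+\sqrt{D/M})\big)$-stable with probability at least $1-\exp(-\Psi)$.*

*Proof.* See Appendix C. ∎

The contraction in (2) therefore survives well below $M=D$, while the noise constant grows. The next theorem shows that this growth is real.

### 4.2. The breakdown threshold

We now fix $P$ and consider a sequence of formats, ranks and sample sizes with
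$$\sqrt{\Psi D}/M\to0,\qquad M/D\to0,\qquad N_1\ge2R.\tag{3}$$
Call a nonzero $X^\star\in\mathcal L_R$ *$\kappa$-conditioned* if its mode-1 singular values satisfy $\sigma_1\le\kappa\sigma_R$. Put
$$\eta^\star=\|X^\star\|\sqrt{\frac{M}{8D}}.$$

**Theorem 6.** *Fix $\kappa\ge1$, $\tau\in[0,1)$ and $\gamma>0$, and assume (3). With probability tending to one, a Gaussian MO has the following properties, uniformly over all $\kappa$-conditioned $X^\star$.*

*(a) If $\gamma>\kappa^2/(1-\tau)^2$, there is a vector $e$ with $\|e\|\le\gamma\eta^\star$ for which every run from $X_0=0$ with steps in $[1-\tau,1+\tau]$ satisfies*
$$\sup_k\|X_k\|=o(\|X^\star\|).$$
*The projectors may have any ranks at most $R$, varying between iterations. The same conclusion holds for TIHT, which computes all the projectors from the untruncated tensor.*

*(b) If $\gamma<1/\kappa$ and $R/N_2\to0$, then for every $e$ with $\|e\|\le\gamma\eta^\star$ and every $X_0\in\mathcal L_R$, the iterates (1) with unit or normalized steps satisfy*
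$$\limsup_{k\to\infty}\|X^\star-X_k\|=o(\|X^\star\|).$$

*Proof.* See Appendix C. ∎

Under (3), normalized steps equal $1+o(1)$, so part (a) applies to them with arbitrarily small $\tau$. For $\kappa=1$, which includes every rank-one tensor, the two parts then meet at $\gamma=1$. As the noise level crosses $\eta^\star$, the worst-case limiting relative error of the zero-initialized algorithm jumps from $o(1)$ to $1-o(1)$.

**Corollary 7.** *Assume (3), and run SeMPIHT from zero with unit steps and a Gaussian MO. With probability tending to one, the least $C$ such that $\limsup_k\|X^\star-X_k\|\le C\|e\|$ for all $X^\star\in\mathcal L_R$ and all $e$ is $\Theta(\sqrt{D/M})$.*

*Consequently, for fixed $P$, $R$, $d\ge1$ and $\delta_0>0$, an RIC at most $\delta_0$ on $\mathcal L_{dR}$ does not imply (2) with any $\xi<1$ and any $C$ independent of the dimensions.*

*Proof.* The upper bound is Theorem 5. The lower bound is Theorem 6(a), applied to a diagonal tensor with $R$ equal nonzero entries. Finally, (3) gives $\Psi/M\to0$, so the RIC on $\mathcal L_{dR}$ tends to zero in probability by [12, Th. 2]. ∎

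This answers in the negative the question of [6] about stricter RICs, for guarantees that include arbitrary noise. The failure is due to the algorithm. Indeed, a least-squares solution $\hat X$ over $\mathcal L_R$ satisfies $\|\mathcal A(\hat X-X^\star)\|\le2\|e\|$, so under (3) its error is at most $(2+o(1))\|e\|$.

## 5. Conclusions

Under the assumptions of Theorem 3, no choice of MO reduces the sampling requirement of the SeMPIHT performance bound by more than a factor of order $\log^2R$ while keeping the noise constant bounded. With fewer measurements that constant grows polynomially. Its exponent is $1/4$ for the best MOs in the formats of Theorem 4, and $1/2$ for Gaussian MOs in the regime (3).

The harmful noise vectors depend on the MO, as (2) allows. Our lower bounds therefore do not apply to noiseless data or to independent random noise. We also leave open whether the logarithm in Theorem 3 can be removed, whether that theorem extends to all $\xi<1$, and whether the exponent $1/4$ is attained in the cubic format.

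## Appendix A. Proof of the main result

Write $N=N_1$. With unit step and $\Delta=X^\star-X_0$, we have
$$X_1=\mathcal S(X^\star+E),\qquad E=\mathcal A^\dagger(\mathcal A\Delta+e)-\Delta.\tag{4}$$
For $\varepsilon>0$, call a tensor $E$ *$\varepsilon$-harmless for $X$* if $\|X-\mathcal S(X+E)\|\le\varepsilon$. Since $E$ in (4) depends only on $\Delta$ and $e$, stability makes a single $E$ harmless for many tensors. The following three lemmas use those tensors to probe $E$.

**Lemma 8.** *If $E$ is $\varepsilon$-harmless for every multiple of $X$, then $|\langle E,X\rangle|\le\varepsilon\|X\|$.*

*Proof.* Write $\mathcal S(tX+E)=tX+Z_t$, with $\|Z_t\|\le\varepsilon$. Since $\mathcal S(V)$ is an orthogonal projection of $V$, we have $\langle E-Z_t,tX+Z_t\rangle=0$. Hence $\langle E,X\rangle=\langle Z_t,X\rangle+\mathcal O(1/t)$. Let $t\to\infty$. ∎

Let $G=EE^T$ have eigenvalues $\lambda_1\ge\cdots\ge\lambda_N$ and orthonormal eigenvectors $b_1,\ldots,b_N$. Let the columns of $F=[f_1,\ldots,f_R]$ be distinct coordinate vectors of $\mathbb R^n$ that differ only in their mode-2 index. For any $N\times R$ matrix $U$, the tensor $UF^T$ has all modal ranks at most $\operatorname{rank}U$.

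Our probes are $X=\sigma UF^T$, where $\sigma>0$ and the nonzero columns of $U$ are orthonormal. Put $W=UU^T$. Then
$$(X+E)(X+E)^T=G+J,\qquad J=\sigma^2W+\sigma\big(U(EF)^T+EFU^T\big).$$
Let $\nu$ be the $R$th largest eigenvalue of $G+J$, and let $\Pi$ be the first projector chosen by SeMP. The columns of $\mathcal S(X+E)$ lie in the range of $\Pi$. Thus, if $E$ is $\varepsilon$-harmless for $X$,
$$\|(I-\Pi)W\|\le\varepsilon/\sigma.\tag{5}$$
Moreover, projecting the identity $(G+J-\lambda_iI)b_i=Jb_i$ by $I-\Pi$ and by $\Pi$ gives the Davis–Kahan type inequalities
$$(\lambda_i-\nu)\|(I-\Pi)b_i\|\le\|Jb_i\|,\qquad(\nu-\lambda_i)\|\Pi b_i\|\le\|Jb_i\|.\tag{6}$$

**Lemma 9.** *If $N\ge2R$ and $E$ is $\varepsilon$-harmless for all of $\mathcal L_R$, then $\lambda_j-\lambda_{N+1-j}\le12\varepsilon^2/j$ for $1\le j\le R$.*

*Proof.* Lemma 8 with $X=EFF^T$ gives $\|EF\|\le\varepsilon$. Take $U=[b_{N-R+1},\ldots,b_N]$ and $\sigma=2\varepsilon/\sqrt j$. Since $\Pi$ and $W$ have equal rank, (5) yields
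$$\|\Pi(I-W)\|^2=\|(I-\Pi)W\|^2\le j/4 .$$
Therefore
$$\sum_{i\le j}\|(I-\Pi)b_i\|^2\ge\frac{3j}4,\qquad\sum_{i>N-j}\|\Pi b_i\|^2\ge\frac{3j}4.$$
As $U^Tb_i=0$ for $i\le j$, we also have
$$\Big(\sum_{i\le j}\|Jb_i\|^2\Big)^{1/2}\le\sigma\varepsilon,\qquad\Big(\sum_{i>N-j}\|Jb_i\|^2\Big)^{1/2}\le\sigma^2\sqrt j+2\sigma\varepsilon.$$
By (6), these two right-hand sides bound $\frac{\sqrt{3j}}2(\lambda_j-\nu)$ and $\frac{\sqrt{3j}}2(\nu-\lambda_{N+1-j})$, respectively. Their sum is $10\varepsilon^2/\sqrt j$, and $20/\sqrt3<12$. ∎

**Lemma 10.** *Let $2\le R\le N/4$, and let $\Delta=uf_1^T$ be a coordinate tensor. If $E$ is $\varepsilon$-harmless for all $\alpha\Delta+Y$ with $\alpha\in\mathbb R$ and $Y\in\mathcal L_{R-1}$, then*
$$u^TGu\ge\frac{\operatorname{tr}G}N-21\varepsilon^2 .$$

*Proof.* Every rank-one tensor is an admissible probe, so Lemma 8 gives $\|EF\|_{\rm op}\le\varepsilon$. We use two probes, both with $\sigma=2\varepsilon$. For each of them, $\|J\|_{\rm op}\le8\varepsilon^2$ and
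$$J=(\sigma U+EF)(\sigma U+EF)^T-EF(EF)^T\succeq-\varepsilon^2I.$$
Hence $\lambda_R-\varepsilon^2\le\nu\le\lambda_R+8\varepsilon^2$.

First take $U=[b_N,0,\ldots,0]$. By (5), $\|\Pi b_N\|\ge\sqrt3/2$, so (6) gives $\nu-\lambda_N\le16\varepsilon^2/\sqrt3$. Thus $\lambda_R-\lambda_N\le10.25\,\varepsilon^2$. With $s=\lambda_1-\lambda_N$, it follows that
$$\frac{\operatorname{tr}G}N-\lambda_N\le\frac s4+10.25\,\varepsilon^2,\qquad u^TGu-\lambda_N\ge s\langle b_1,u\rangle^2.\tag{7}$$
This proves the lemma if $|\langle b_1,u\rangle|\ge1/2$.

Otherwise take $U=[u,w_2,\ldots,w_R]$, with orthonormal $w_i$ orthogonal to $u$ and $b_1$. This probe is admissible. The projectors $\Pi$ and $W$ have equal rank, so $\|\Pi-W\|_{\rm op}=\|(I-\Pi)W\|_{\rm op}\le1/2$. Hence
$$\|(I-\Pi)b_1\|\ge\|(I-W)b_1\|-\tfrac12\ge\tfrac{\sqrt3-1}2>\tfrac13 .$$
Now (6) gives $\lambda_1-\nu\le24\varepsilon^2$, and so $s\le(24+8+10.25)\varepsilon^2$. Substituting in (7) finishes the proof. ∎

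*Proof of Theorem 3.* We may take $\xi=1/8$ and $C>0$. Write $\mathcal AX=\sum_iA_ix_i$, where $x_i$ is the $i$th row of $X$ and $A_i\in\mathbb R^{M\times n}$. Put $K_i=A_iA_i^T$.

Let $\Delta$ be a coordinate tensor supported in row $i$, and let $E=\mathcal A^\dagger\mathcal A\Delta-\Delta$. If $X^\star=\alpha\Delta+Y$ with $Y\in\mathcal L_{R-1}$, then both $X^\star$ and $X_0=X^\star-\Delta$ lie in $\mathcal L_R$. Stability with $e=0$ therefore gives the hypothesis of Lemma 10 with $\varepsilon=\xi$.

Adding $\Delta$ to $E$ changes only row $i$. By Lemma 8, it raises the squared norm of that row by $1+2\langle E,\Delta\rangle\ge1-2\xi$. Since $N\ge8$,
$$\|\operatorname{row}_i(\mathcal A^\dagger\mathcal A\Delta)\|^2-\frac1N\|\mathcal A^\dagger\mathcal A\Delta\|^2\ge\Big(1-\frac1N\Big)(1-2\xi)-21\xi^2\ge\frac14 .$$
Sum over all $Nn$ coordinate tensors, using $\|A_j^TA_i\|^2=\langle K_i,K_j\rangle$. This gives
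$$\sum_i\|K_i\|^2-\frac1N\Big\|\sum_iK_i\Big\|^2\ge\frac{Nn}4.\tag{8}$$

Choose $\beta\in\mathbb R^N$ uniformly among the vectors with $R$ entries equal to $1$, $R$ equal to $-1$, and the rest zero. Then $\mathbb E\beta_i^2=2R/N$, and $\mathbb E\beta_i\beta_j=-2R/(N(N-1))$ for $i\ne j$. Thus $\mathbb E\|\sum_i\beta_iK_i\|^2$ is $2R/(N-1)$ times the left-hand side of (8). For some $\beta$, we therefore have $\|\sum_i\beta_iK_i\|^2\ge D/2$.

As in the Welch bound [15], we now use the size of this symmetric matrix. It is $M\times M$, so some unit vector $e$ satisfies
$$\Big|\sum_i\beta_i\,e^TK_ie\Big|\ge\sqrt{\frac D{2M}}.$$
Stability with $X_0=X^\star$ shows that $E=\mathcal A^\dagger e$ is $C$-harmless for all of $\mathcal L_R$. The diagonal entries of $EE^T$ are the numbers $e^TK_ie$. Ky Fan's principle and Lemma 9 then yield
$$\sqrt{\frac D{2M}}\le\sum_{j=1}^R(\lambda_j-\lambda_{N+1-j})\le12C^2(1+\ln R).$$
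Squaring gives the theorem. ∎

## Appendix B. Proof of Theorem 4

We begin with a deterministic bound, which is also used in Appendix C.

**Lemma 11.** *Let $X\in\mathcal L_R$, and let $\Pi_1,\ldots,\Pi_P$ be the projectors chosen by SeMP for $X+E$. Let $Q_p$ be a rank-$R$ mode-$p$ projector fixing $X$. Put*
$$B_p=\Pi_1\cdots\Pi_{p-1}(\Pi_p-Q_p),\qquad\ell_p=\|B_pX\|,\qquad g=\sup_{Z\in\mathcal L_R,\ \|Z\|\le1}\langle E,Z\rangle .$$
*Then*
$$\|X-\mathcal S(X+E)\|^2\le g^2+\sum_p\ell_p^2,\qquad\ell_p^2\le2g\ell_p+\langle E,B_pE\rangle.$$
*In particular, $\ell_p^2\le4g^2+2\langle E,B_pE\rangle$.*

*Proof.* The error is the orthogonal sum of $-\Pi_1\cdots\Pi_PE$, whose norm is at most $g$, and the tensors $\Pi_1\cdots\Pi_{p-1}(I-\Pi_p)X=-B_pX$. This proves the first inequality.

Optimality of $\Pi_p$ gives $\langle X+E,B_p(X+E)\rangle\ge0$. Expand this, using $\langle X,B_pX\rangle=-\ell_p^2$ and $B_pX\in\mathcal L_R$, to obtain the second. The last follows from $2g\ell_p\le2g^2+\ell_p^2/2$. ∎

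We also need two standard facts.

- For fixed $\theta\in(0,1)$, a Gaussian map on $a\times b$ matrices with $m\ge c(\theta)r(a+b)$ rows has RIC at most $\theta$ on matrices of rank at most $r$, except with probability exponentially small in $m$ [1, Th. 2.3].
- For $k\le n$, the singular values of a $k\times n$ standard Gaussian matrix lie within $\sqrt k+t$ of $\sqrt n$, with probability at least $1-2\exp(-t^2/2)$ [3, Th. II.13].

*Proof of Theorem 4.* Implied constants depend only on $P$, $R$ and $N=N_1$. We choose a small $\theta>0$ first and a large $c$ afterwards. Let $m=\lfloor M/(N+1)\rfloor$. Any unused rows of the MO are set to zero.

Let $\Gamma$ stack independent $m\times n$ matrices $\Gamma_0,\ldots,\Gamma_N$ with $\mathcal N(0,1/m)$ entries. By the two facts above, some realization has the following properties:

- the map $X\mapsto\sum_{i\ge1}\Gamma_ix_i$ has RIC at most $\theta$ on tensors of mode-2 rank at most $4R$;
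- each $\Gamma_i$ has RIC at most $\theta$ on $N_2\times(N_3\cdots N_P)$ matrices of rank at most $4R$;
- the matrix $S=(\frac mn\Gamma\Gamma^T)^{-1/2}$ satisfies $\|S-I\|_{\rm op}\le\theta$.

Split $S\Gamma$ into blocks $H_0,\ldots,H_N$. They inherit the first two properties with $\mathcal O(\theta)$ in place of $\theta$. They also satisfy $H_iH_i^T=\frac nmI$ and $H_iH_j^T=0$ for $i\ne j$. Put $s=(m/n)^{1/4}$, which is at most $\theta$ for large $c$, and define
$$\mathcal AX=\Big(\sum_{i=1}^NH_ix_i,\ \ sXH_0^T\Big)\in\mathbb R^m\times\mathbb R^{N\times m}.$$
The orthogonality relations give, for $Y=\mathcal A^\dagger(z,Z)$,
$$YY^T=\tfrac nm\|z\|^2I+s^{-2}ZZ^T.\tag{9}$$
So the first group of measurements contributes only a multiple of the identity, as in the conditions for quantum error correction [9]. The second, weak group carries the mode-1 information.

Let $E$ be as in (4). The MO has RIC $\mathcal O(\theta)$ on tensors of mode-2 rank at most $4R$. By polarization,
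$$|\langle E,Z'\rangle|\lesssim(\theta\|\Delta\|+\|e\|)\|Z'\|\tag{10}$$
for every $Z'$ of mode-2 rank at most $2R$. In Lemma 11, both $g^2$ and the terms $\langle E,B_pE\rangle\le\|\Pi_1\cdots\Pi_pE\|^2$ with $p\ge2$ are therefore at most $\mathcal O((\theta\|\Delta\|+\|e\|)^2)$.

For $p=1$, apply (9) to $Y=E+\Delta=\mathcal A^\dagger(\mathcal A\Delta+e)$. Here $Z/s$ is within $\|e\|/s$ of $\Delta H_0^T$, whose Gram matrix is $\Delta\Delta^T+\mathcal O(\theta\|\Delta\|^2)$. Also,
$$EE^T=YY^T-\Delta\Delta^T-E\Delta^T-\Delta E^T,$$
and (10) bounds each entry of $E\Delta^T$. Hence $EE^T$ differs from a multiple of $I$ by
$$\mathcal O\big(\theta\|\Delta\|^2+\theta^{-1}s^{-2}\|e\|^2\big).$$
Since $B_1$ is traceless, the same bound holds for $\langle E,B_1E\rangle$. Lemma 11 now gives
$$\|X^\star-X_1\|\lesssim\theta^{1/2}\|\Delta\|+\theta^{-1/2}s^{-1}\|e\|,$$
and a sufficiently small $\theta$ completes the proof. ∎

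## Appendix C. Proofs for Gaussian operators

In Lemma 12 and Theorem 5, implied constants depend only on $P$. Put
$$\delta=\sqrt{\Psi/M},\qquad\Lambda_p=\sqrt{R^pN_{p+1}\cdots N_P/M},\qquad\Lambda=\Lambda_1=\sqrt{D/M}.$$
Note that $\Lambda_p\le\Lambda\sqrt{R/N_2}$ for $p\ge2$.

Let $\mathcal B_p$ consist of the operators that act on each of the modes $1,\ldots,p$ by a matrix of rank at most $2R$ and spectral norm at most one, and on the other modes by the identity. We write $\operatorname{Tr}$ for the trace on the tensor space, so that $\operatorname{Tr}B=n\operatorname{tr}B$ for a mode-1 matrix $B$. Define
$$K_B=\mathcal AB\mathcal A^\dagger-\frac{\operatorname{Tr}B}MI.$$

**Lemma 12.** *If $\delta(1+\Lambda)$ is below a sufficiently small constant, the following hold with probability at least $1-\exp(-\Psi)$. For all $Z,Z'\in\mathcal L_{2R}$ of norm at most one, all $p$ and all $B\in\mathcal B_p$:*

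*(i) $|\langle\mathcal AZ,\mathcal AZ'\rangle-\langle Z,Z'\rangle|\lesssim\delta$;*

*(ii) $|\langle\mathcal AZ,K_B\mathcal AZ'\rangle-\langle Z,BZ'\rangle|\lesssim\delta(1+\Lambda)$;*

*(iii) $\|K_B\|_{\rm op}\lesssim1+\Lambda_p$;*

*(iv) if $B,B'\in\mathcal B_1$, then*
$$\Big|\langle K_B\mathcal AZ,K_{B'}\mathcal AZ'\rangle-\frac{\operatorname{Tr}(B^TB')}M\langle Z,Z'\rangle\Big|\lesssim1+\delta\Lambda^2.$$

*Proof.* We first fix the arguments, allowing $Z$ and $Z'$ to have any rank. Each estimate below fails with probability $\mathcal O(\exp(-a\Psi))$, where $a=a(P)$ is a large constant.

The Hanson–Wright inequality [13] states that, for a standard Gaussian vector $w$ and a fixed matrix $S$,
$$|w^TSw-\operatorname{tr}S|\lesssim\|S\|\sqrt t+\|S\|_{\rm op}t$$
with probability at least $1-2\exp(-t)$. With $t=a\Psi$ it gives (i). Since $\|B\|^2\le2^pM\Lambda_p^2$, it also gives, for fixed $z,z'\in\mathbb R^M$,
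$$|\langle z,K_Bz'\rangle|\lesssim\|z\|\|z'\|\big(\Lambda_p\sqrt{t/M}+t/M\big).\tag{11}$$
Taking $t=aM$ gives (iii) for fixed test vectors, with failure probability at most $2\exp(-aM)$.

*Estimate (ii).* Let $\Theta$ project onto the span of $Z$ and $Z'$, and put $z=\mathcal AZ$, $z'=\mathcal AZ'$. With an independent copy $\mathcal A'$, set $\tilde{\mathcal A}=\mathcal A(I-\Theta)+\mathcal A'\Theta$. This is a Gaussian MO independent of $\mathcal A\Theta$. We have
$$\mathcal A^\dagger z=Z+q+h,\qquad h=\tilde{\mathcal A}^\dagger z,\qquad q=\Theta(\mathcal A^\dagger\mathcal AZ-Z-h),$$
and likewise $\mathcal A^\dagger z'=Z'+q'+h'$.

Given $\mathcal A\Theta$, the tensors $h$ and $h'$ are isotropic Gaussians with entries of variance $\mathcal O(1/M)$. Thus $\Theta h$, $\Theta h'$, $\Theta B^Th$ and $\Theta Bh'$ have norm $\mathcal O(\delta)$. By (i), applied to an orthonormal basis of the range of $\Theta$, so do $q$ and $q'$. Consequently
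$$\langle\mathcal A^\dagger z,B\mathcal A^\dagger z'\rangle=\langle Z,BZ'\rangle+\langle h,Bh'\rangle+\mathcal O(\delta).$$
Applying (11) to $\tilde{\mathcal A}$ with $t=a\Psi$ proves (ii).

*Estimate (iv).* Let $\Xi$ project onto the range of $\mathcal A\Theta$, and put $v=B\mathcal A^\dagger z$, $v'=B'\mathcal A^\dagger z'$. By (i), $\mathcal A$ is a near isometry on the range of $\Theta$. For $Y$ in an orthonormal basis of that range, (ii) bounds $\langle\mathcal AY,K_Bz\rangle$, and (i) bounds $\langle Y,v\rangle=\langle\mathcal AB^TY,z\rangle$. Therefore
$$\|\Xi K_Bz\|+\|\Theta v\|\lesssim1,$$
and likewise for the primed quantities. Applying (i) and (ii) with $B^TB'$, $B^TB$ and $B'^TB'$, which lie in $\mathcal B_1$, gives
$$\langle v,v'\rangle=\frac{\operatorname{Tr}(B^TB')}M\langle Z,Z'\rangle+\mathcal O(1+\delta\Lambda^2),\qquad\|v\|,\|v'\|\lesssim1+\Lambda.$$

Now condition on $\mathcal A\Theta$ and $\Xi\mathcal A$, which determine $v$ and $v'$. The remaining block $\mathcal A_0=(I-\Xi)\mathcal A(I-\Theta)$ still has independent $\mathcal N(0,1/M)$ entries between the two complementary subspaces. Since $\Xi$ has rank at most two, Hanson–Wright gives
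$$\langle\mathcal A_0v,\mathcal A_0v'\rangle=\langle v,v'\rangle+\mathcal O\big(1+\delta(1+\Lambda)^2\big).$$
The orthogonal decomposition $K_Bz=\Xi K_Bz+\mathcal A_0v$, and its primed analogue, yield (iv).

*Uniformity.* Parametrize $Z$ and $Z'$ by Tucker cores of side $2R$ in the Frobenius unit ball and by $N_p\times2R$ factors in spectral unit balls. Write each modal matrix of $B$ and $B'$ as $UU'^T$, with two such factors. Every deviation above is multilinear in these parameters, and in the two test vectors for (iii).

The supremum of a $k$-linear form over a product of unit balls is at most twice its maximum over a product of $1/(2k)$-nets. Here $k=\mathcal O(P)$, so the product net has $\exp(\mathcal O(\Psi))$ points, or $\exp(\mathcal O(M))$ points for (iii). A union bound with large $a$ finishes the proof. ∎

From now on we work on the event of Lemma 12. Let $\Delta\in\mathcal L_{2R}$ and $d=\|\Delta\|$, and let $E$ be as in (4). By (i),
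$$|\langle E,Z\rangle|\lesssim(\delta d+\|e\|)\|Z\|\qquad\text{for all }Z\in\mathcal L_{2R}.\tag{12}$$
For symmetric traceless $B\in\mathcal B_p$ and $z=\mathcal A\Delta+e$, we have
$$\langle E,BE\rangle=\langle z,K_Bz\rangle-\langle\Delta,B\Delta\rangle-2\langle E,B\Delta\rangle .$$
Hence (ii), (iii) and (12) give
$$\langle E,BE\rangle=2\langle K_B\mathcal A\Delta,e\rangle+\mathcal O\big(\delta(1+\Lambda)d^2+d\|e\|+(1+\Lambda)\|e\|^2\big).\tag{13}$$

*Proof of Theorem 5.* By (i) and (iii), the first term on the right of (13) is $\mathcal O((1+\Lambda)d\|e\|)$. Lemma 11 therefore yields
$$\|X^\star-X_1\|^2\lesssim\delta(1+\Lambda)d^2+(1+\Lambda)\big(d\|e\|+\|e\|^2\big).$$
For large $c$, the sampling assumption makes $\delta(1+\Lambda)$ as small as required. The arithmetic–geometric mean inequality then gives $\|X^\star-X_1\|^2\le d^2/64+\mathcal O((1+\Lambda)^2\|e\|^2)$. ∎

*Proof of Theorem 6.* Normalize $\|X^\star\|=1$, so that $\eta^\star=1/(\sqrt8\Lambda)$ and
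$$\frac1{\kappa^2R}\le\sigma_R^2\le\sigma_1^2\le\frac{\kappa^2}R .$$
Under (3) we have $\Lambda\to\infty$, $\delta\Lambda\to0$ and $\Psi\to\infty$. All $o(\cdot)$ terms below are uniform in $X^\star$, in the current iterate and in the admissible step. Let $Q$ project onto the mode-1 column space of $X^\star$.

*(a)* Choose constants $\gamma_0<\gamma$, $b>1/(1-\tau)$ and $\rho_0\in(0,1)$ such that $\gamma_0(1-\rho_0)\ge b^2\kappa^2$. Let $Q'$ be a rank-$R$ mode-1 projector with $Q'Q=0$. Set
$$B_0=Q'-Q,\qquad e=\frac{\gamma_0}{4\Lambda^2}K_{B_0}\mathcal AX^\star .$$
Since $\operatorname{Tr}B_0^2=2D$, estimate (iv) gives $\|e\|=(\gamma_0+o(1))\eta^\star\le\gamma\eta^\star$.

Suppose that the current iterate $X\in\mathcal L_R$ has norm $\rho\le\rho_0$, and put $\Delta=X^\star-X$. With step $\mu$, the tensor to be truncated is
$$V=\mu(Y+E),\qquad Y=X^\star+(1/\mu-1)X\in\mathcal L_{2R}.$$
Let $\Pi$ be its first projector, of rank $j\le R$, and put $\omega=\|\Pi X^\star\|$. Choose a rank-$j$ projector $Q''$ whose range lies in that of $Q'$, and let $B=Q''-\Pi$. Optimality of $\Pi$ gives $\langle V,BV\rangle\le0$. By (12), (13) and (iv), this reads
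$$\langle Y,BY\rangle+\frac{\gamma_0}{2R}\operatorname{tr}(BB_0)\,\langle\Delta,X^\star\rangle\le o(1).$$
Here $\langle Y,BY\rangle\ge-(\omega+\tau\rho/\mu)^2$ and $\langle\Delta,X^\star\rangle\ge1-\rho_0$. Furthermore,
$$\operatorname{tr}(BB_0)=j-\operatorname{tr}(\Pi Q')+\operatorname{tr}(\Pi Q)\ge2\operatorname{tr}(\Pi Q)\ge2R\omega^2/\kappa^2 .$$
Thus $b^2\omega^2\le(\omega+\tau\rho/\mu)^2+o(1)$, which implies $\mu\omega\le\tau\rho/(b-1)+o(1)$.

The next iterate is obtained from $V=(1-\mu)X+\mu X^\star+\mu E$ by a product of modal projectors that includes $\Pi$. By (12), its norm is at most
$$\tau\rho+\mu\omega+o(1)\le\frac{\tau b}{b-1}\,\rho+o(1).$$
The constant $\tau b/(b-1)$ is smaller than one. Induction from $X_0=0$ therefore gives $\sup_k\|X_k\|=o(1)$. We used optimality only for the first projector, so the argument covers TIHT as well.

*(b)* Let $\Delta$ be the current error and $d=\|\Delta\|$. By (i), $\mu=1+o(1)$. Apply Lemma 11 to $X^\star$ and the perturbation $E'=\mu E+(\mu-1)\Delta$. Since $\|e\|=\mathcal O(1/\Lambda)$, (12) and (13) give
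$$g=o(1+d),\qquad\langle E',B_pE'\rangle=2\mu^2\langle K_{B_p}\mathcal A\Delta,e\rangle+o\big((1+d)^2\big).$$
For $p\ge2$ we have $1+\Lambda_p=o(\Lambda)$, because $R/N_2\to0$. Hence (iii) yields $\ell_p=o(1+d)$.

For $p=1$,
$$\operatorname{tr}B_1^2=2\operatorname{tr}\big((I-\Pi_1)Q\big)\le2\ell_1^2/\sigma_R^2\le2\kappa^2R\,\ell_1^2 .$$
By (iv), $\|K_{B_1}\mathcal A\Delta\|\le(\sqrt2\,\kappa\ell_1+o(1))\Lambda d$. Using $\|e\|\le\gamma/(\sqrt8\Lambda)$ and $\ell_1\le1$, we obtain
$$\ell_1^2\le\gamma\kappa\,\ell_1d+o\big((1+d)^2\big),$$
and so $\ell_1\le\gamma\kappa d+o(1+d)$. By Lemma 11, the next error is at most $(\gamma\kappa+o(1))d+o(1)$. Since $\gamma\kappa<1$, iterating this inequality proves the claim. ∎
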